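# Finite adaptability with sparse constraints and product uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bertsimas and Caramanis showed that the best two contingency plans separated by a hyperplane can be approximated in polynomial time if the dimension of the uncertainty, the number of variables, or the number of uncertain constraints is fixed. We show that these quantities need only be small locally. We assume that the variables are bounded, that the uncertainty set is a product of one or more polytopes, and that each constraint depends on a fixed number of the factors. Suppose one of the three quantities, counted factor by factor, is bounded. Then, for any fixed number of plans and hyperplanes, we match the cost of the best such policy while violating the scaled constraints by at most $\varepsilon$. The number of static problems solved is polynomial in the input size and $1/\varepsilon$. If the factors have a bounded number of vertices, as with interval uncertainty, the same holds against arbitrary partitions. If in addition only the right hand side is uncertain, the solution is exact. In the original setting we reduce the exponent of $1/\varepsilon$ from quadratic to linear in the number of uncertain constraints, which is optimal under the Exponential Time Hypothesis.

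## I. INTRODUCTION

A decision-maker who cannot react freely to uncertainty can often prepare a few plans and choose among them later. Bertsimas and Caramanis [3] formalized this as the $k$-adaptability problem:

$$
\begin{aligned}
\min:\quad & c^\top x+\max\{f^\top y_1,\dots,f^\top y_k\}\\
\text{s.t.}:\quad & \forall\omega\in\Omega\ \ \exists i:\quad A(\omega)x+B(\omega)y_i\ge b(\omega).
\end{aligned}\tag{I.1}
$$

They proved that it is NP-hard for $k=2$. Their tractability result [3, Proposition 6] involves $\kappa=\min\{d,n,m\}$, where $d$ is the dimension of the uncertainty, $n$ the number of variables, and $m$ the number of uncertain constraints. For fixed $\kappa$, it approximates the best 2-adaptable solution generated by a hyperplane, in time polynomial in the input and $1/\varepsilon$.

In a large model all three quantities are usually large, even if each constraint involves few uncertain parameters. An example is a scheduling problem in which every station has its own uncertain parameter, and every product can use only a few stations. This paper extends the tractability result to such models.

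### Contributions and Paper Outline

Throughout, the variables are bounded, $\Omega$ is a product of polytopes called *blocks*, and each constraint depends on at most $s$ blocks. The setting of [3] is that of a single block. Accuracy $\varepsilon$ means a violation of at most $\varepsilon$ in the scaled constraints, with no loss in cost. Running times below refer to continuous variables. With discrete variables, the same algorithms solve polynomially many mixed-integer programs. Our results are as follows.

(1) We replace $\kappa$ by a local parameter $\kappa^*\le\kappa$, in which $d$, $n$ and $m$ are counted per block, and we replace one hyperplane by a tree of hyperplanes. For fixed $k$, $s$, $\kappa^*$ and tree size, the running time is polynomial in the input and $1/\varepsilon$ (Proposition 3). Interval uncertainty has $\kappa^*=1$, however large $d$, $n$ and $m$ are.

(2) We remove all restrictions on the partition, provided the dimension of a block is replaced by its number of vertices in the definition of $\kappa^*$. For fixed $k$ and $s$, blocks with a bounded number of vertices, and right hand side uncertainty, we solve (I.1) exactly in polynomial time (Proposition 4).

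(3) In the setting of [3], we need $(\kappa/\varepsilon)^{O(\kappa)}$ static problems. An exponent $o(\kappa)$ would contradict the Exponential Time Hypothesis, or ETH (Proposition 5).

(4) Under standard complexity assumptions, the product structure cannot be relaxed by even one budget constraint. Moreover, in (2), vertices cannot be replaced by dimension, and the time must be doubly exponential in $s$ (Proposition 6).

We compare these results with earlier work in the same order.

(1) Partitions built from successive splits are used in [4], [17]. Rezaei, Wei and Han [18] optimize over trees of hyperplanes through mixed-integer and bilinear formulations, which carry no polynomial time bound. Marandi and den Hertog [15] give conditions under which a fully adaptable policy can ignore parameters confined to one constraint. Our blocks may be shared by many constraints.

(2) General methods for (I.1) appear in [13], [19], and its complexity classes are studied in [16]. Two tractability results are closest to ours. Kedad-Sidhoum, Medvedev and Meunier [14] solve (I.1) exactly for $k\le3$, right hand side uncertainty, and a bounded number of vertices of $\Omega$. They conjecture an extension to all $k$. We allow every fixed $k$ and exponentially many vertices. Cardinal, Goaoc and Wajsbrot [7] allow uncertain matrices when $k$, $n$ and $d$ are all fixed. We fix neither $n$ nor $d$, but for uncertain matrices our algorithm is approximate where theirs is exact.

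(3) The time stated in [3] is $O(\mathrm{poly}(d,n,m,1/\varepsilon)e^\kappa)$. The proof there searches a grid, with $m^2$ coordinates when $\kappa=m$, so the degree of the polynomial depends on $\kappa$. We use $2m$ coordinates, and show that some dependence of the degree on $\kappa$ is unavoidable.

(4) The hardness result of [3] concerns exact solution over a simplex. Ours concern approximation.

Section II gives the definitions. Section III shows that the choice among the plans can be made from a bounded number of blocks. Section IV derives the algorithms, Section V proves the lower bounds, and Section VI gives two examples.

## II. DEFINITIONS

### A. Plans and Partitions

Write $[k]=\{1,\dots,k\}$, $z=(x,y)$, and

$$g_j(z,\omega)=(A(\omega)x+B(\omega)y-b(\omega))_j,\qquad j\in[m],$$

where $A$, $B$ and $b$ are affine in $\omega$. We call the $g_j$ *rows*. The deterministic constraints are $z\in Z$, where $Z$ is a polytope, possibly with integrality requirements. The data are rational, of total length $L$. We rescale the variables and rows so that

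$$Z\subseteq[0,1]^n,\qquad |g_j|\le\tfrac12\ \text{ on }[0,1]^n\times\Omega. \tag{II.2}$$

Thus a row varies by at most $1$ over $\Omega$, and its gradient in $z$ has $\ell_1$-norm at most $1$.

A *$k$-tuple* consists of plans $z_i=(x,y_i)\in Z$, $i\in[k]$, with a common $x$. Its cost is the objective of (I.1). A plan *$\varepsilon$-serves* $\omega$ if $g_j(z_i,\omega)\ge-\varepsilon$ for all $j$. A tuple is *$\varepsilon$-feasible* if every $\omega\in\Omega$ is $\varepsilon$-served by some plan. For $\varepsilon=0$ we say *serves* and *feasible*. The value $\mathrm{Adapt}_k$ is the infimum of the cost over feasible tuples. As in [3], we assume that the problem with one plan is feasible.

A *hyperplane tree* is a binary tree with an affine function $h_u$ at each internal node $u$, and a label $i(a)\in[k]$ at each leaf $a$. The children of $u$ are $u+$ and $u-$. The *cell* of a leaf is

$$\Omega(a)=\{\omega\in\Omega:\ \sigma_{au}h_u(\omega)\ge0\text{ for all ancestors }u\text{ of }a\},$$

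where $\sigma_{au}=\pm1$ according as $a$ lies below $u+$ or $u-$. The cells cover $\Omega$. The tree is *valid* for a tuple if $z_{i(a)}$ serves all of $\Omega(a)$, for every leaf $a$.

For $2\le k\le\ell$, let $\mathrm{Tree}_{k,\ell}$ be the infimum of the cost over $k$-tuples having a valid tree with at most $\ell$ leaves. Then $\mathrm{Adapt}_k\le\mathrm{Tree}_{k,\ell}$, and $\mathrm{Tree}_{2,2}$ is the value approximated in [3].

*Remark 1:* The meaning of $\varepsilon$-optimality is left unspecified in [3]. We seek an $\varepsilon$-feasible tuple whose cost is at most the target value, and we take $1/\varepsilon\ge2$ to be an integer. Suppose the variables are continuous and some $z^0\in Z$ has $g_j(z^0,\omega)\ge\gamma>0$ for all $j$ and $\omega$. Then mixing each plan with $z^0$, with weight $\varepsilon/(\varepsilon+\gamma)$ on $z^0$, restores exact feasibility. The cost rises by at most $\varepsilon/\gamma$ times its range over $Z$.

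A *static problem* minimizes the cost over $k$-tuples and auxiliary continuous variables, subject to linear constraints, each imposed over a given polytope of realizations. By duality it is a linear program, or a mixed-integer program if $Z$ has integrality requirements.

### B. Local Parameters

Let $\Omega=\Omega_1\times\dots\times\Omega_p$, where each block is a polytope given by inequalities or by vertices. For $T\subseteq[p]$, write $\Omega_T=\prod_{t\in T}\Omega_t$, and let $\omega_T$ be the corresponding part of $\omega$.

Let $S_j$ be the set of blocks on which row $j$ depends, with $1\le|S_j|\le s$. Put $R(T)=\{j:S_j\cap T\neq\emptyset\}$. We define four quantities, each a maximum over the blocks $t$:

- $d^*$, the dimension of $\Omega_t$;
- $v^*$, the number of vertices of $\Omega_t$;
- $m^*$, the number of rows in $R(\{t\})$;
- $n^*$, the number of variables that appear in those rows.

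Whenever we use $v^*$, we assume that the vertices are listed. Set

$$\kappa^*=\min\{d^*,n^*,m^*\},\qquad \nu=\min\{v^*,n^*,m^*\},$$

replacing a value of zero by one. For $p=1$ we have $s=1$ and $\kappa^*\le\kappa$.

## III. THE GEOMETRY OF LOCAL PARTITIONS

In this section we fix a tuple and ask how much of $\omega$ must be observed to select a plan. The answers do not depend on $p$, $n$ or $m$.

### A. Hyperplanes Need Few Blocks

*Proposition 1:* Let $\Phi:\Omega\to\mathbb R^D$ be affine.

**(a)** There is an affine map $\Psi:\Omega\to\mathbb R^D$, depending on at most $sD(D+1)$ blocks, with the following property. For every $\omega\in\Omega$ and every $S\subseteq[p]$ with $|S|\le s$, some $\omega'\in\Omega$ satisfies

$$\omega'_S=\omega_S,\qquad\Phi(\omega')=\Psi(\omega).$$

**(b)** If a tuple has a valid tree with at most $\ell$ leaves, then it has one whose functions together depend on at most $s\ell(\ell-1)$ blocks.

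Part (a) says that no single row can tell the measurement $\Psi$ from $\Phi$. To construct $\Psi$ we find a part of $\Phi$ in which no block is dominant, and replace that part by a constant. The first step adapts the leverage score reweighting of Cohen et al. [9] to seminorms.

We use two classical facts. First, every norm $N$ on $\mathbb R^D$ has an *Auerbach basis*: vectors $e_a$ with $N(e_a)=1$ such that $|\theta_a|\le N(\theta)$ for all $\theta=\sum_a\theta_ae_a$. Second, let $K\subset\mathbb R^D$ be compact and convex, with centroid $o$ taken in its affine hull. Then for every $\theta$ (see [6]),

$$\max_K\theta^\top\xi-\theta^\top o\ \ge\ \frac{\max_K\theta^\top\xi-\min_K\theta^\top\xi}{D+1}.\tag{III.3}$$

PROOF. **(a)** Write $\Phi(\omega)=\sum_t\Phi_t(\omega_t)$ and $K_t=\Phi_t(\Omega_t)$. Let $H_t(\theta)=\max_{K_t}\theta^\top\xi$. The width $N_t(\theta)=H_t(\theta)+H_t(-\theta)$ is a seminorm. Put $\alpha=1/(s(D+1))$.

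For $\gamma>0$, consider the vectors $w\in[0,1]^p$ such that

$$w_tN_t\le\alpha N\ \text{ for all }t,\qquad\text{where }N=\gamma\|\cdot\|_2+\sum_tw_tN_t.$$

They form a compact set containing $0$. Choose one that maximizes $\sum_tw_t$.

If $w_t<1$, the $t$-th inequality is tight at some $\theta\ne0$. Otherwise we could increase $w_t$ slightly, which only relaxes the other inequalities. In an Auerbach basis for $N$, this $\theta$ gives

$$\alpha N(\theta)=w_tN_t(\theta)\le N(\theta)\sum_aw_tN_t(e_a).$$

Divide by $N(\theta)$ and sum over all $t$ with $w_t<1$. The right hand side totals at most $\sum_aN(e_a)=D$. So at most $D/\alpha=sD(D+1)$ weights are below $1$.

Let $\gamma\to0$ along a sequence on which $w$ converges. The limit, again called $w$, has at most $sD(D+1)$ entries below $1$. It satisfies $w_tN_t\le\alpha N_0$ for all $t$, where $N_0=\sum_tw_tN_t$.

The function $N_0$ is the width of $K=\sum_tw_tK_t$. Let $o$ be the centroid of $K$, and define

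$$\Psi(\omega)=o+\sum_t(1-w_t)\Phi_t(\omega_t).$$

This map depends only on the blocks with $w_t<1$. Fix $\omega$ and $S$. By (III.3), for every $\theta$,

$$
\begin{aligned}
\theta^\top\Big(o-\sum_{t\in S}w_t\Phi_t(\omega_t)\Big)
&\le\sum_tw_tH_t(\theta)-\frac{N_0(\theta)}{D+1}-\sum_{t\in S}w_t\big(H_t(\theta)-N_t(\theta)\big)\\
&\le\sum_{t\notin S}w_tH_t(\theta),
\end{aligned}
$$

because $\sum_{t\in S}w_tN_t\le s\alpha N_0=N_0/(D+1)$. Hence the vector in parentheses lies in $\sum_{t\notin S}w_tK_t$. That is, $o=\sum_tw_t\Phi_t(\xi_t)$ for some $\xi\in\Omega$ with $\xi_S=\omega_S$. The point with components $\omega'_t=(1-w_t)\omega_t+w_t\xi_t$ has the required properties.

**(b)** A tree with one leaf needs no change. Otherwise apply (a) to $\Phi=(h_u)_u$, for which $D\le\ell-1$, and replace the $h_u$ by the components of $\Psi$. Let $\omega$ lie in the new cell of a leaf $a$, and let $j$ be a row. The point $\omega'$ given by (a) for $S=S_j$ lies in the old cell of $a$. Therefore $g_j(z_{i(a)},\omega)=g_j(z_{i(a)},\omega')\ge0$. $\square$

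### B. Trees with a Margin

A thin cell can change greatly when its hyperplanes are perturbed. The next lemma removes this obstacle to rounding. It shares an inscribed copy of $\Omega$ between the two sides of each cut, an idea related to the work of Bezdek and Bezdek [5] on successive cuts of a convex body.

*Lemma 1:* Suppose a tuple has a valid tree with at most $\ell$ leaves, depending only on the blocks in $T$. Let $0<\eta<1$ and $\delta=\eta/\ell^2$. Then there is a tree with at most $\ell$ leaves and functions $h'_u$, depending only on $T$, such that $|h'_u|\le1$ on $\Omega$ and, for each leaf $a$, the plan $z_{i(a)}$ $\eta$-serves

$$\{\omega\in\Omega:\ \sigma_{au}h'_u(\omega)\ge-\delta\text{ for all ancestors }u\text{ of }a\}.\tag{III.4}$$

PROOF. If some $h_u$ does not take both signs on $\Omega$, replace $u$ by a child whose inequality holds on all of $\Omega$. The surviving cells do not change. If only one leaf remains, we are done. Otherwise scale each $h_u$ so that its range on $\Omega$ has length $1$. Then $|h_u|\le1$.

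Let $\xi_u^+$ and $\xi_u^-$ maximize and minimize $h_u$ over $\Omega$. Let $w_u$ be the fraction of the leaves that lie in the subtree of $u$. Define

$$o_{\rm root}=0,\qquad o_{u+}=o_u+w_{u-}\xi_u^+,\qquad o_{u-}=o_u+w_{u+}\xi_u^-,$$

$$E_u(\omega)=(1-\eta)\omega+\eta(o_u+w_u\Omega).$$

By convexity, $E_{u\pm}(\omega)\subseteq E_u(\omega)\subseteq(1-\eta)\omega+\eta\Omega\subseteq\Omega$. The point

$$(1-\eta)\omega+\eta(o_u+w_{u-}\xi_u^++w_{u+}\xi_u^-)$$

minimizes $h_u$ over $E_{u+}(\omega)$ and maximizes it over $E_{u-}(\omega)$. Let $h'_u(\omega)$ be the value of $h_u$ at this point. Then $h_u'$ is affine, depends only on $T$, and satisfies $|h'_u|\le1$.

Let $\omega$ belong to (III.4). For each ancestor $u$ of $a$, the function $\sigma_{au}h_u$ is at least $-\delta$ on $E_a(\omega)$. Its range there has length $\eta w_a\ge\eta/\ell$, so its maximum there is at least $-\delta+\eta/\ell$.

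Take one maximizer for each of the fewer than $\ell$ ancestors, and let $\omega'$ be their average. Then $\sigma_{au}h_u(\omega')\ge-\delta+\eta/\ell^2=0$ for every ancestor, so $z_{i(a)}$ serves $\omega'$. Since $\omega'\in(1-\eta)\omega+\eta\Omega$, each row differs by at most $\eta$ between $\omega$ and $\omega'$. $\square$

### C. Arbitrary Partitions

Without a tree, a weaker form of locality always holds.

*Lemma 2:* Every feasible $k$-tuple can be replaced by a feasible one of no greater cost for which, for some $T$ with $|T|\le sk(k-1)$,

$$g_j(z_i,\omega)\ge0\qquad\forall i\in[k],\ j\notin R(T),\ \omega\in\Omega.\tag{III.5}$$

PROOF. Keep a minimal set of plans that together serve $\Omega$. For each kept plan $i$, there is a point $\omega^i$ served by no other kept plan. For each other kept plan, choose a row that it violates at $\omega^i$. These rows depend on a set $T_i$ of at most $s(k-1)$ blocks.

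Every point that agrees with $\omega^i$ on $T_i$ must be served by plan $i$. Since $\Omega$ is a product, plan $i$ therefore satisfies every row outside $R(T_i)$ on all of $\Omega$. Take $T=\bigcup_iT_i$, and replace the discarded plans by copies of a kept plan. $\square$

The rows in $R(T)$ may still involve arbitrarily many other blocks. When the blocks have few vertices, almost all of these can be ignored too.

*Proposition 2:* Suppose each block has at most $v$ vertices. There is a number $J=2^{O(vk^2s^2)}$ with the following property. For every feasible $k$-tuple there is a set $T$ of at most $J$ blocks such that, for each $\xi\in\Omega_T$, a single plan serves all $\omega\in\Omega$ with $\omega_T=\xi$.

For the proof we need two lemmas on covers. Let polytopes $C_1,\dots,C_k\subseteq Q$, possibly empty, cover a polytope $Q$. Write $C_I=\bigcap_{i\in I}C_i$. The *pattern* of the cover is the set of pairs $(F,I)$ with $F\cap C_I\ne\emptyset$, where $F$ is a face of $Q$ (possibly $Q$ itself) and $\emptyset\ne I\subseteq[k]$.

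*Lemma 3:* For each pair $(F,I)$ in the pattern, choose any point $\xi_{F,I}\in F$. Then the sets $P_i=\mathrm{conv}\{\xi_{F,I}:i\in I\}$ cover $Q$.

The proof uses a standard map from the nerve theorem for convex covers (see [2]). Related statements for $k\le3$ appear in [14].

PROOF. Triangulate $Q$ so that each $C_i$ and each face is a subcomplex. For a simplex $\tau$, let $F(\tau)$ be the smallest face containing it, and let $I(\tau)=\{i:\tau\subseteq C_i\}$. The set $I(\tau)$ is nonempty, because some $C_i$ contains the barycenter of $\tau$.

Send the barycenter of $\tau$ to $\xi_{F(\tau),I(\tau)}$, and extend affinely over the barycentric subdivision. A simplex of that subdivision corresponds to a chain $\tau_0\subset\dots\subset\tau_r$. Its image lies in $P_i$ for any $i\in I(\tau_r)$.

The map sends each face of $Q$ into itself. Its restriction to the relative boundary is therefore homotopic to the identity along straight segments within the boundary. So the map has degree one and is onto. $\square$

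*Lemma 4:* Let $Q$ be a polytope of dimension $D$ with $\phi$ nonempty faces. Let $G_{i,t}\subseteq Q$, for $i\in[k]$ and $t\in[r]$, be polytopes such that:

(i) $\bigcup_iG_{i,t_i}=Q$ whenever $t_1,\dots,t_k$ are distinct;

(ii) $\bigcup_iG_{i,t}\ne Q$ for every $t$.

Then $r\le k2^k(D+1)\phi$.

The proof is a double count of the kind used to analyze randomized linear programming [12].

PROOF. For a coloring $\chi$ of a subset of $[r]$ with colors in $[k]$, put

$$C_i(\chi)=Q\cap\bigcap_{\chi(t)=i}G_{i,t}.$$

By (i), these sets cover $Q$. For each face $F$ and nonempty $I\subseteq[k]$, let $\xi_{F,I}(\chi)$ be the lexicographically least point of $F\cap C_I(\chi)$, or the symbol $\emptyset$ if there is none. For a coloring of all of $[r]$, call $t$ *pivotal* if uncoloring $t$ changes some $\xi_{F,I}$.

Fix such a coloring and a pair $(F,I)$. Let $F'$ be the set of points of $F$ lexicographically smaller than $\xi_{F,I}$, with $F'=F$ if $\xi_{F,I}=\emptyset$. This set is convex, and none of its points lies in all the $G_{\chi(t),t}$ with $\chi(t)\in I$. By Helly's theorem, at most $D+1$ of these sets already exclude every point of $F'$. Uncoloring any other index leaves $\xi_{F,I}$ unchanged. Hence at most $2^k(D+1)\phi$ indices are pivotal.

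Now fix $t$ and a coloring $\chi'$ of $[r]\setminus\{t\}$. We claim that some color makes $t$ pivotal. If none does, then for each $i$, all the points $\xi_{F,I}(\chi')$ with $i\in I$ lie in $G_{i,t}$. By Lemma 3 and convexity, the sets $G_{i,t}$ then cover $Q$, contrary to (ii).

In a uniformly random coloring, each index is therefore pivotal with probability at least $1/k$. Taking expectations gives $r/k\le2^k(D+1)\phi$. $\square$

We also use the sunflower lemma [10]: among more than $w!(r-1)^w$ distinct sets of size at most $w$, there are $r$ whose pairwise intersections all equal one set, called the kernel.

PROOF OF PROPOSITION 2. We work with the affine functions $g_j(z_i,\cdot)$. A *$t$-fiber* is a subset of $\Omega$ obtained by fixing all blocks except $t$.

If every $t$-fiber is served by a single plan, delete block $t$ and replace each function by its minimum over $\omega_t$. The new functions are affine, each depends on at most $s$ blocks, and the tuple remains feasible. Repeat until no block can be deleted. The set $T$ of remaining blocks has the required selection property. It remains to bound $|T|$, and we do so in the reduced system.

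Put $w=ks$. For each $t\in T$, choose a $t$-fiber that no single plan serves. For each plan $i$, choose one of its functions, $\gamma_{i,t}$, that is negative somewhere on this fiber. Let $W_t$ be the set of blocks on which $\gamma_{1,t},\dots,\gamma_{k,t}$ depend, so $|W_t|\le w$.

We have $t\in W_t$, since otherwise all $k$ functions would be negative on the whole fiber. Hence any one set occurs as $W_t$ for at most $w$ indices $t$.

Put $r_0=k2^k\cdot vw\cdot2^{vw}$ and

$$J=w\cdot w!\,(r_0+w)^w=2^{O(vk^2s^2)}.$$

Suppose $|T|>J$. Then $r_0+w+1$ of the sets $W_t$ form a sunflower, with a kernel $S$ of size at most $w$. Discard the indices $t$ that belong to $S$. At least $r_0+1$ indices remain. For these, let $Q=\Omega_S$ and

$$G_{i,t}=\{\xi\in Q:\ \gamma_{i,t}(\omega)\ge0\text{ whenever }\omega_S=\xi\}.$$

Each $G_{i,t}$ is cut out of $Q$ by one affine inequality.

Since $t\notin S$, the chosen $t$-fiber projects to a single point of $Q$. That point lies in no $G_{i,t}$, so condition (ii) of Lemma 4 holds.

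For (i), suppose $\xi\notin G_{i,t_i}$ for all $i$, with the $t_i$ distinct. The sets $W_{t_i}\setminus S$ are disjoint. We can therefore extend $\xi$ to one point at which every $\gamma_{i,t_i}$ is negative. No plan serves that point, a contradiction.

Finally, $Q$ has dimension less than $vw$ and at most $2^{vw}$ faces. Lemma 4 gives $r_0+1\le r_0$, which is absurd. $\square$

## IV. TRACTABLE FORMULATIONS

We now prove the two main results. Each algorithm solves a list of static problems and returns the cheapest $\varepsilon$-feasible solution found. With the structural parameters fixed, each static problem is constructed in time polynomial in $L$ and $\log(1/\varepsilon)$.

### A. Hyperplane Partitions

*Proposition 3:* In the setting of Section II, let $2\le k\le\ell$ and $q=\min\{p,\,s\ell(\ell-1)\}$. An $\varepsilon$-feasible $k$-tuple of cost at most $\mathrm{Tree}_{k,\ell}$ can be found by solving

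$$p^q\,(\ell q\kappa^*/\varepsilon)^{O(\ell^2q\kappa^*)}$$

static problems. In particular, for continuous variables and fixed $\ell$, $s$ and $\kappa^*$, the time is polynomial in $L$ and $1/\varepsilon$. For $p=1$ and $k=\ell=2$, the number of static problems is $(\kappa/\varepsilon)^{O(\kappa)}$.

PROOF. Fix any tuple with a valid tree of at most $\ell$ leaves, and call it the reference tuple. It suffices to list a static problem whose value is at most the reference cost, and all of whose solutions are $\varepsilon$-feasible. We enumerate the at most $p^q$ sets $T$ of $q$ blocks, and distinguish three cases.

*Case $\kappa^*=m^*$.* By Proposition 1, we may assume that the reference tree depends only on one such $T$. Replace any plan that labels no nonempty cell by a copy of one that does. Every plan now serves a nonempty cell that places no restriction on the blocks outside $T$. So (III.5) holds.

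Apply Lemma 1 with $\eta=\varepsilon/2$. For every leaf $a$, row $j$ and $\omega\in\Omega$,

$$g_j(z_{i(a)},\omega)+\eta\ \ge\ \frac1\delta\min\Big\{0,\ \min_u\sigma_{au}h'_u(\omega)\Big\},$$

where $u$ ranges over the ancestors of $a$. Indeed, on the set (III.4) the left side is nonnegative, and outside it the right side is below $-1$.

The right side is the minimum of $\sum_u\lambda_u\sigma_{au}h'_u(\omega)$ over $\lambda\ge0$ with $\sum_u\lambda_u\le1/\delta$. By the minimax theorem, one such $\lambda$ works for all $\omega$. Round its entries down to multiples of $\eta/\ell$. This changes the sum by at most $\eta$, so

$$g_j(z_{i(a)},\omega)+\varepsilon\ \ge\ \sum_u\lambda_{aju}\,\sigma_{au}h'_u(\omega)\qquad\forall a,\ j\in R(T),\ \omega\in\Omega.\tag{IV.6}$$

Enumerate the at most $(4k)^\ell$ labeled tree shapes, together with the rounded multipliers. There are at most $\ell(\ell-1)qm^*$ multipliers, each with at most $\ell^3/\eta^2+1$ values.

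For each choice, (III.5) and (IV.6) form a static problem. Its variables are the tuple *and the coefficients of the functions $h'_u$*. Every solution is $\varepsilon$-feasible, because each $\omega$ lies in some cell, and there the right side of (IV.6) is nonnegative. For one choice, the reference tuple is a solution.

*Case $\kappa^*=d^*$.* Apply Proposition 1, and then Lemma 1 with $\eta=\varepsilon$. Let $e=\dim\Omega_T+1\le qd^*+1$. In polynomial time we can find $e$ affinely independent points of $\Omega_T$ such that every point of $\Omega_T$ is an affine combination of them with coefficients in $[-2,2]$. This is the approximate barycentric spanner of [1], applied to $\{1\}\times\Omega_T$.

Round the values of each $h'_u$ at these points toward zero, to multiples of $\delta/(2e)$. The resulting affine function is within $\delta$ of $h'_u$ on $\Omega$. So each cell of the rounded tree lies in the corresponding set (III.4).

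There are at most $(4k)^\ell(4e/\delta+1)^{e\ell}$ rounded trees. For each, solve the static problem that requires $z_{i(a)}$ to $\varepsilon$-serve the cell of $a$, for every leaf $a$. Every solution is $\varepsilon$-feasible, and for one tree the reference tuple is a solution.

*Case $\kappa^*=n^*$.* Here we use only that the reference tuple is feasible. By Lemma 2, we may assume that it satisfies (III.5) for one of the sets $T$. At most $qn^*$ variables appear in the rows of $R(T)$.

For each plan and each of these variables, choose one of the $1/\varepsilon$ grid intervals of length $\varepsilon$. Solve the static problem given by these intervals and (III.5). There are at most $(1/\varepsilon)^{kqn^*}$ choices.

If the intervals contain the reference values, then by (II.2) every solution is within $\varepsilon$ of the reference tuple in each row of $R(T)$. It is therefore $\varepsilon$-feasible.

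Other choices may give tuples that must be discarded. A tuple is $\varepsilon$-feasible if and only if

$$\min_{\omega\in\Omega}\ \max_{i\in[k]}\ g_{j_i}(z_i,\omega)\ge-\varepsilon\qquad\forall(j_1,\dots,j_k)\in[m]^k.\tag{IV.7}$$

As in [13], this test takes $m^k$ linear programs, which we solve in addition to each static problem. $\square$

The multipliers in (IV.6) are dual variables of the cells, like those in the bilinear formulation of [18]. Lemma 1 is what confines them to a grid of polynomial size.

### B. Arbitrary Partitions

*Proposition 4:* In the setting of Section II, let $k\ge2$.

**(a)** An $\varepsilon$-feasible $k$-tuple of cost at most $\mathrm{Adapt}_k$ can be found by solving at most $(p/\varepsilon)^{E}$ static problems, where $E=2^{O(\nu k^3s^3)}$.

**(b)** If $A$ and $B$ do not depend on $\omega$, a feasible $k$-tuple of cost exactly $\mathrm{Adapt}_k$ can be found by solving at most $(2p)^{E}$ static problems, where $E=2^{O(v^*k^3s^3)}$.

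Each static problem is followed by the test (IV.7). For continuous variables and fixed $k$ and $s$, the time in (a) is thus polynomial in $L$ and $1/\varepsilon$ when $\nu$ is fixed. The time in (b) is polynomial in $L$ when $v^*$ is fixed.

PROOF. Fix any feasible reference tuple.

**(a)** If $\nu=n^*$, use the last case of the preceding proof with $\ell=k$.

If $\nu=m^*$, enumerate the set $T$ of Lemma 2. For each $(j_1,\dots,j_k)\in R(T)^k$, feasibility and the minimax theorem give a probability vector $\mu$ with

$$\sum_i\mu_ig_{j_i}(z_i,\omega)\ge0\qquad\forall\omega\in\Omega.$$

These are the multipliers of [3, Proposition 4]. Rounding $\mu$ to a probability vector with denominator $k/\varepsilon$ lowers the left side by at most $\varepsilon$.

Enumerate the rounded vectors, which have at most $k(sk^2m^*)^k$ entries in total. Impose the inequalities with right side $-\varepsilon$, together with (III.5). Every solution satisfies (IV.7), and for one choice the reference tuple is a solution.

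Now let $\nu=v^*=v$. Parametrize each block by the weights on its vertices. This changes neither the feasible tuples nor the sets $S_j$, so we may assume that each block is a standard simplex. Let $T$ be given by Proposition 2.

For each $U\subseteq T$ with $|U|\le ks$, put $R_U=\{j:S_j\cap T\subseteq U\}$ and

$$C_i^U=\{\xi\in\Omega_U:\ g_j(z_i,\omega)\ge0\text{ for all }j\in R_U\text{ and all }\omega\in\Omega\text{ with }\omega_U=\xi\}.$$

These $k$ polytopes cover $\Omega_U$. To see this, extend $\xi$ to a point of $\Omega_T$, take the plan given by Proposition 2, and note that the rows of $R_U$ do not depend on $T\setminus U$.

Let $\Pi_U$ be the pattern of this cover. Consider the following conditions on a tuple and on points $\xi_{U,F,I}$, imposed for all $U$ and all $(F,I)\in\Pi_U$:

$$
\begin{aligned}
&\xi_{U,F,I}\in F,\\
&g_j(z_i,\omega)\ge-\varepsilon\qquad\forall i\in I,\ j\in R_U,\ \omega\in\Omega\text{ with }\omega_U=\xi_{U,F,I}.
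\end{aligned}\tag{IV.8}
$$

The reference tuple satisfies them with $\varepsilon=0$ if we choose $\xi_{U,F,I}\in F\cap C^U_I$.

Conversely, every solution of (IV.8) is $\varepsilon$-feasible. Suppose instead that $g_{j_i}(z_i,\omega)<-\varepsilon$ for all $i$, and let $U=T\cap\bigcup_iS_{j_i}$. Then $|U|\le ks$ and every $j_i$ lies in $R_U$. By Lemma 3, for some $i$ the point $\omega_U$ is a convex combination of points $\xi_{U,F,I}$ with $i\in I$. Since row $j_i$ is affine in $\omega$, (IV.8) gives $g_{j_i}(z_i,\omega)\ge-\varepsilon$, a contradiction.

The number of possible triples $(U,F,I)$ is at most

$$M=(J+1)^{ks}\,2^{vks}\,2^k=2^{O(vk^3s^3)}.$$

Enumerate $T$ and the at most $2^M$ sets of triples. One of these choices gives the patterns $\Pi_U$.

It remains to discretize the points. In each block, round the coordinates of the reference point $\xi_{U,F,I}$ down to multiples of $\varepsilon/v$, and add the deficit to a coordinate in its original support. The point stays in $F$, and a mass of at most $\varepsilon$ moves in each block. The ranges of a row over the separate blocks have total length at most $1$, so each row changes by at most $\varepsilon$.

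We may therefore enumerate the points, in at most $(v/\varepsilon+1)^{vksM}$ ways. With the points fixed, (IV.8) is a static problem. The test (IV.7) discards any unacceptable solution produced by a wrong choice. Multiplying the counts gives the stated bound.

**(b)** If $A$ and $B$ are constant, then (IV.8) with $\varepsilon=0$ is jointly linear in the tuple and the points. We treat the points as variables and enumerate only $T$ and the set of triples. We apply (IV.7) with $\varepsilon=0$. The cheapest tuple that passes is feasible, and costs no more than any feasible reference tuple. $\square$

## V. COMPLEXITY

We now show which features of these results are necessary. All instances below have $k=2$, continuous bounded variables, and a feasible solution with one plan. We say that an algorithm *approximates* a value $V$ if it returns an $\varepsilon$-feasible pair of cost at most $V+\varepsilon$. This is weaker than the guarantee of Section IV.

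*Proposition 5:* Let $p=1$, and let $F$ be any computable function. Under ETH, no algorithm approximates $\mathrm{Tree}_{2,2}$ in time $F(\kappa)(L/\varepsilon)^{o(\kappa)}$. This holds even when $d,n,m\le2\kappa+2$.

In particular, under ETH the time bound stated in [3] cannot hold with a polynomial of degree independent of $\kappa$.

PROOF. Under ETH, no algorithm decides in time $F(r)N^{o(r)}$ whether a graph on $[N]$ has a clique of size $r$ [8]. Given such a graph, put $\theta_u=1+u/N$ for $u\in[N]$.

Let $\Omega$ be the standard simplex with vertices $e_0,\dots,e_r$. The first-stage variables are $\tau\in[0,4]$ and

$$(a_t,b_t)\in\mathrm{conv}\{(\theta_u,\theta_u^2):u\in[N]\},\qquad t\in[r].$$

The second-stage variable is $y\in[0,1]$, and the cost is $\tau$. Define the affine expressions

$$q_{tu}=b_t-2\theta_ua_t+\theta_u^2=(b_t-a_t^2)+(a_t-\theta_u)^2\ge0.$$

Impose $q_{tu}+q_{t'u'}+\tau\ge1/N^2$ whenever $t\ne t'$ and the vertices $u,u'$ are equal or nonadjacent. The uncertain constraints are

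$$\textstyle\sum_ta_t\omega_t-\omega_0+4(1-y)\ge-\tau,\tag{V.9}$$

$$a_t\omega_0-b_t\omega_t+4y\ge-\tau,\qquad t\in[r],\tag{V.10}$$

$$4(1-\omega_0)-y\ge-\tau,\qquad4\omega_0-(1-y)\ge-\tau.\tag{V.11}$$

Thus $d=r$, $n=2r+2$ and $m=r+3$, and one plan suffices when $\tau=4$. Rescaling the variables and dividing the rows by $20$ gives (II.2). Put $\zeta=1/(250N^2)$ and $\varepsilon=\zeta/21$.

Suppose $u_1,\dots,u_r$ is a clique. Take $\tau=0$, $a_t=\theta_{u_t}$ and $b_t=a_t^2$. The deterministic constraints hold. Split $\Omega$ by the hyperplane $\omega_0=\sum_ta_t\omega_t$.

- Where $\omega_0\le\sum_ta_t\omega_t$, we have $\omega_0\le2/3$, and $y=1$ is feasible.
- On the other side, $\omega_0\ge1/2$ and $\omega_0\ge a_t\omega_t$ for each $t$, so $y=0$ is feasible.

Hence $\mathrm{Tree}_{2,2}=0$.

Conversely, take an $\varepsilon$-feasible pair with $\tau\le\varepsilon$. At each $\omega$, some plan makes all left sides of (V.9)–(V.11) at least $-\zeta$. By (V.11) at $e_0$ and at $e_1$, one plan has $y\le\zeta$ and the other has $y\ge1-\zeta$.

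Fix $t$, and take the point of the edge $[e_0,e_t]$ with $\omega_0=(a_t+21\zeta)\omega_t$. There $\omega_t\ge1/4$. For the plan with $y\ge1-\zeta$, the left side of (V.9) is at most $-21\zeta/4+4\zeta<-\zeta$. So the other plan must be used, and (V.10) gives

$$a_t(a_t+21\zeta)-b_t\ge-20\zeta,\qquad\text{hence}\qquad b_t-a_t^2\le62\zeta.$$

Now $b_t-a_t^2$ is the variance of a distribution on $\{\theta_u\}$ with mean $a_t$. So some $u_t$ has $(a_t-\theta_{u_t})^2\le62\zeta$, and then $q_{tu_t}\le124\zeta$. For $t\ne t'$,

$$q_{tu_t}+q_{t'u_{t'}}+\tau\le249\zeta<1/N^2.$$

The vertices $u_t$ are therefore distinct and pairwise adjacent.

Thus the algorithm returns a cost of at most $\varepsilon$ exactly when a clique exists. Since $\kappa=r$, and $L$ and $1/\varepsilon$ are polynomial in $N$, the claim follows. $\square$

*Proposition 6:* The following hold even for right hand side uncertainty.

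**(a)** For $\Omega=\{\omega\in[0,1]^N:\sum_u\omega_u\le1\}$, approximating $\mathrm{Tree}_{2,2}$ is NP-hard for a constant $\varepsilon$. This holds even if each row has one parameter and one variable, and each parameter occurs in one row.

**(b)** For polygons $\Omega$, no algorithm approximates $\mathrm{Adapt}_2$ in time polynomial in $L$ and $1/\varepsilon$, unless P = NP.

**(c)** For products of intervals, no algorithm approximates $\mathrm{Adapt}_2$ in time $(L/\varepsilon)^{2^{o(s)}}$, unless ETH fails.

PROOF. Given subsets of $[N]$ of size two or three, it is NP-complete to decide whether $[N]$ has a 2-coloring with none of them monochromatic [11]. Suppose we have affine functions $\varphi_1,\dots,\varphi_N$ on $\Omega$ with

$$\max_\Omega\varphi_u=1,\qquad\varphi_u+\varphi_{u'}\le0\ \ (u\ne u'),\qquad|\varphi_u|\le\Gamma.$$

Minimize a first-stage variable $\tau\in[0,1]$, with $y\in[0,1]^N$. Impose $\sum_{u\in e}y_u\le|e|-1+\tau$ for each given subset $e$, and the uncertain constraints $y_u\ge\varphi_u(\omega)$. Divide these rows by $4\Gamma$, and put $\varepsilon=1/(32\Gamma)$.

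At each $\omega$, at most one $\varphi_u$ is positive. So the indicator vectors of the two classes of a proper coloring form a feasible pair of cost $0$.

Conversely, take an $\varepsilon$-feasible pair of cost at most $\varepsilon$. Color $u$ by a plan that $\varepsilon$-serves a maximizer of $\varphi_u$. That plan has $y_u\ge7/8$. A monochromatic $e$ would give $\sum_{u\in e}y_u\ge|e|-3/8$, which is impossible. It remains to choose the functions.

**(a)** Take $\varphi_u=2\omega_u-1$ and $\Gamma=1$. If $C$ is a color class, the hyperplane $\sum_{u\in C}\omega_u=1/2$ gives a valid tree.

**(b)** Take $\Omega=\mathrm{conv}\{(u,u^2):u\in[N]\}$ and $\varphi_u=1-2(\omega_2-2u\omega_1+u^2)$. At the vertex $(w,w^2)$ this equals $1-2(w-u)^2$, so the conditions hold with $\Gamma=2N^2$.

**(c)** Take $\Omega=[0,1]^s$ with $s=\lceil\log_2N\rceil$, and identify $[N]$ with distinct vertices of this cube. Let $\rho_u$ be the $\ell_1$-distance to vertex $u$, which is affine on the cube. Take $\varphi_u=1-2\rho_u$ and $\Gamma=2s$. The stated running time would solve an NP-complete problem in time $2^{N^{o(1)}}$, contradicting ETH. $\square$

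## VI. TWO EXAMPLES

The examples below compare the bounds of Propositions 1 and 2 with what is necessary. In both, the two plans are $y=0$ and $y=1$, and we omit the scaling (II.2).

*Example 1:* Let $\Omega=[-1,1]^{2s-1}$, with the constraints

$$(2y-1)\sum_{t\in S}\omega_t+s-1\ge0\qquad\text{for all }S\text{ with }|S|=s.$$

The hyperplane $\sum_t\omega_t=0$ gives a valid tree. Suppose one coordinate is not observed, and set half of the others to $1$ and half to $-1$. Each plan then fails at one endpoint of the unobserved interval. So all $2s-1$ blocks are needed, and the bound $2s$ of Proposition 1 for one hyperplane is within one of the truth. ▲

*Example 2:* This is a continuous form of the Boolean address function. Take $s-1$ address coordinates in $[0,1]$, and a coordinate $\omega_u\in[-1,1]$ for each $u\in\{0,1\}^{s-1}$. Let $\rho_u$ be the $\ell_1$-distance from the address to $u$, and impose

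$$(2y-1)\omega_u+2\rho_u\ge0\qquad\text{for all }u.$$

At most one $u$ has $\rho_u<1/2$, and the sign of that $\omega_u$ selects a feasible plan. When the address equals $u$, the coordinate $\omega_u$ must be observed. So at least $2^{s-1}$ blocks are needed, and the bound of Proposition 2 must grow at least exponentially with $s$. ▲

## VII. CONCLUSION

For a product uncertainty set and sparse constraints, a fixed number of hyperplanes never needs more than a fixed number of blocks. When the blocks have few vertices, the same is true of any partition into a fixed number of regions. As a result, the tractability theorem of [3] extends to models in which the uncertainty, the variables and the constraints are all numerous.

The algorithms are enumerative, and we do not claim that they are practical. For one block and one hyperplane, the exponent is optimal up to a constant factor under ETH. For arbitrary partitions with two plans and interval uncertainty, the best exponent lies, under ETH, between $2^{\Omega(s)}$ and $2^{O(s^3)}$. Closing this gap, and finding the right dependence on $k$, remain open.
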